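\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Unused Data as Secret Key: A Sharp Worst-Case Distortion Bound for Protecting Inferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source observes a finite-valued $X$ and must convey a real-valued inference $Y=f(X)$ exactly, using $k\ge1$ shared key bits and block length one. For uniform $Y$, Tsai, Agarwal, Fragouli and Diggavi showed that an eavesdropper can be limited to removing a fraction $2^{-k}$ of the variance of $Y$. We prove, for every known distribution, that this fraction can be held to $1/L$, where $L=1+(2^k-1)M$ and $M=\min_yP_Y(y)/\max_xP_X(x)$. This is the exact worst case for every $k$ and $M$. For uniform $Y$ we have $L\ge2^k$, and the gain is unbounded. We also determine, up to an absolute constant, the worst case in terms of the range of $Y$.
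\end{abstract}

\section{Introduction}
A sensor in a control system usually measures much more than the controller asks for. It may record a fine reading $X$, while the action depends only on a coarse inference $Y=f(X)$. An eavesdropper who wants to anticipate the action needs a numerical estimate of $Y$, so her mean squared error is a natural measure of security.

Tsai, Agarwal, Fragouli and Diggavi~\cite{tsai} introduced this problem for block length one. Let $\Delta$ be the amount by which the transmission lowers the eavesdropper's error. Their main theorem states that, if $Y$ is uniform on a finite set of diameter $d$, then $k$ key bits achieve
\begin{equation}\label{old}
\Delta\le \var(Y)/2^k,\qquad \Delta\le d^2/2^{2k},
\end{equation}
with one algorithm for each bound. Their model lets the encoder use $X$, but both algorithms use only $Y$.

The part of $X$ that $f$ discards is also hidden from the eavesdropper. The receiver does not know it, so it cannot serve as a pad. We show that it is nevertheless almost as valuable as key, provided one key bit is shared. For example, let $X$ be a uniform $16$-bit reading, and let $Y$ be any one-to-one real function of its top $8$ bits. With one key bit, the first bound in \eqref{old} guarantees $50\%$ of the maximum distortion. Theorem~\ref{main} guarantees more than $99.6\%$.

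We obtain the following for a single finite source with a known distribution and $k\ge1$.\\
$\bullet$ We replace $2^k$ in the first bound of \eqref{old} by an effective key size $L$, and remove the uniformity assumption.\\
$\bullet$ We do the same for the second bound when $k\ge2$, and with a larger absolute constant when $k=1$.\\
$\bullet$ We prove that the first bound is exactly optimal in the worst case, and that the second has the optimal order.

Section~\ref{setup} gives the model and Section~\ref{results} states the theorems. Sections~\ref{secvar}--\ref{secconv} contain the proofs.

\subsection{Related Work}
Distortion as a measure of secrecy goes back to Yamamoto~\cite{yamamoto}, and Schieler and Cuff~\cite{schieler} developed the theory for long blocks. We borrow from \cite{schieler} the device of announcing a bin and padding the position inside it. Song, Cuff and Poor~\cite{song} showed that one key bit per symbol suffices for Gaussian sources. Agarwal et al.~\cite{agarwal} extended \cite{tsai} to dynamical systems and obtained maximum distortion from one bit for point-symmetric distributions. For general finite alphabets they quote \cite{tsai}. Li and El Gamal~\cite{li} protect all functions of a uniform message at once. Their converse shows that local randomness cannot replace key for that stronger goal, so it matters here that $f$ is fixed.

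Wang and Wang~\cite{wang} couple any number of copies of a distribution of range $d$ so that their sum has variance at most $d^2/4$. For uniform $Y$, the corresponding bound $\Delta\le d^2/2^{2k+2}$ follows by applying Popoviciu's variance inequality to the second algorithm of \cite{tsai}. Our range bound is smaller than this when $k\ge2$ and $M\ge2$, but not when $M$ is close to $1$.

Our constructions start from the classical decomposition of a zero-mean law into zero-mean two-point laws, in the monotone form used in \cite{pinelis,wang}. With unlimited local randomness, it gives $\Delta=0$ from one key bit at once. The difficulty here is that a deterministic encoder cannot split a source symbol. Our rounding rule uses the idea of Lahiri~\cite{lahiri} and Midzuno~\cite{midzuno} of selecting a sample with probability proportional to its total size. Rounding a fractional assignment along a forest is familiar from scheduling~\cite{lst}.

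\section{Setup}\label{setup}
We use the single-source model of \cite{tsai}. The symbol $X$ has a distribution $P_X$ with finite support $\X$. The inference $Y=f(X)\in\mathbb{R}$ takes $m$ values and has mean $\mu$ and range $d=\max f-\min f$. The source and the receiver share a key $K$, independent of $X$ and uniform on $N=2^k$ values.

A \emph{scheme} is a deterministic encoder $\tau=g(X,K)$ such that $Y$ is a function of $(\tau,K)$. The eavesdropper, Eve, knows $P_X$, $f$ and $g$, and observes only $\tau$. Her distortion is $D_{max}=\var(Y)$ before the transmission and $D_{ach}=\E[\var(Y|\tau)]$ after it. We want to minimize
\[
\Delta=D_{max}-D_{ach}=\var(\E[Y|\tau]).
\]
Our bounds depend on the source through
\begin{equation}\label{ML}
M=\frac{\min_{y\in f(\X)}P_Y(y)}{\max_{x\in\X}P_X(x)},\qquad L=1+(2^k-1)M .
\end{equation}
If $X$ is uniform, then $M$ is the size of the smallest nonempty preimage $f^{-1}(y)$. If $Y$ is uniform, then $M\ge1$.

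\section{Main Results}\label{results}
The first theorem gives the schemes, and the second shows how far they are optimal.

\begin{thm}\label{main}
For every finite source $X$, every real function $f$ and every $k\ge1$, there is a scheme with
\begin{equation}\label{var}
\Delta\le\frac{D_{max}}{L}=\frac{D_{max}}{1+(2^k-1)M}.
\end{equation}
There is also a scheme, possibly a different one, with
\begin{equation}\label{range}
\Delta\le
\begin{cases}
d^2/(2^kM+2)^2\le d^2/L^2, & k\ge2,\\
361\,d^2/L^2, & k=1.
\end{cases}
\end{equation}
Both can be constructed with a number of arithmetic operations polynomial in $|\X|$.
\end{thm}

For uniform $Y$, Theorem~\ref{main} implies both bounds in \eqref{old}; for the second one with $k=1$, combine \eqref{var} with $D_{max}\le d^2/4$. In this case $L>2^k$ as soon as every value of $Y$ has at least two preimages.

A source can also enlarge $M$ by itself. Appending $r$ private fair bits to $X$ multiplies $M$ by $2^r$. Thus, for uniform $Y$, one shared bit and $r$ unshared bits give $\Delta\le D_{max}/(2^r+1)$. This is better than the first bound of \eqref{old} with $r$ shared bits.

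\begin{thm}\label{conv}
Fix $k\ge1$, a real $M>0$ and $\epsilon>0$. There is a pair $(X,f)$ with parameter $M$ and nonconstant $f$ for which every scheme has
\[
\Delta\ge(1-\epsilon)D_{max}/L .
\]
There is also such a pair for which every scheme has
\[
\Delta\ge(1-\epsilon)d^2/(4L^2).
\]
If $M$ is an integer, $X$ and $Y$ can both be taken uniform.
\end{thm}

Hence the worst case of the optimal ratio $\Delta/D_{max}$ is exactly $1/L$. Letting $M\to0$ shows that some dependence on the distribution is unavoidable: no fixed key length keeps this ratio away from $1$ for all sources.

Our schemes partition $\X$ into \emph{bins}, meaning sets on which $f$ takes at most $N$ values. Algorithm~\ref{alg} outlines the construction for \eqref{var}.

\begin{algorithm}
\caption{Bins achieving \eqref{var} when $m>N$}\label{alg}
\begin{algorithmic}[1]
\State Reserve a set $B$ of extreme symbols, a symbol $\alpha$ and a center $c$ (Lemma~\ref{first}).
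\State Lay the remaining symbols above and below $c$ on two lines of equal length, from the extremes inward.
\State Cut both lines whenever $N-1$ more values of $f$ have been used up.
\State Place each split symbol in one of its bins by dynamic programming, so as to minimize $\Delta$.
\end{algorithmic}
\end{algorithm}

\section{Proofs for the Variance Bound}\label{secvar}
Let $p=\max_xP_X(x)$, and give the symbol $x$ the weight $w_x=P_X(x)/p\le1$. Each \emph{class} $f^{-1}(y)$ then has weight at least $M$. Put $\lambda=(N-1)M$, so that $L=\lambda+1$.

Given a center $c\in\mathbb{R}$, write $v_x=f(x)-c$. A \emph{fractional set} $F$ contains a fraction $\theta_x\in[0,1]$ of each symbol $x$; ordinary sets have $\theta_x\in\{0,1\}$. Define
\begin{gather*}
W(F)=\sum_x\theta_xw_x,\qquad S(F)=\sum_x\theta_xw_xv_x,\\
Q(F)=\sum_x\theta_xw_xv_x^2 .
\end{gather*}
We call $F$ \emph{balanced} if $S(F)=0$. The \emph{cost} of a set $G$ is $\Gamma(G)=S(G)^2/W(G)$, with $\Gamma(\emptyset)=0$. We write $\mu(G)=\E[Y|X\in G]$.

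\begin{lem}\label{bins}
Every partition of $\X$ into bins gives a scheme with
\[
\Delta+(\mu-c)^2=p\sum_G\Gamma(G)\quad\text{for every }c.
\]
If $\sum_G\Gamma(G)\le Q(\X)/L$ for some $c$, then \eqref{var} holds.
\end{lem}
\begin{proof}
In each bin, number the values of $f$ by distinct residues modulo $N$. Send the bin $G$ containing $X$, together with the number of $f(X)$ plus $K$ modulo $N$. The receiver recovers $Y$. The second component is independent of $X$, so Eve's estimate is $\mu(G)=c+S(G)/W(G)$. This gives the identity. The last claim follows from $pQ(\X)=D_{max}+(\mu-c)^2$ and $L\ge1$.
\end{proof}

If $m\le N$, one bin gives $\Delta=0$. We therefore assume $m>N$ when proving Theorem~\ref{main}.

A \emph{rounding} of $F$ is a random set containing each $x$ with probability $\theta_x$. The next lemma is the main estimate.

\begin{lem}\label{round}
Every balanced $F$ has a rounding $G$ with
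\[
\E\,\Gamma(G)\le Q(F)/(W(F)+1).
\]
\end{lem}
\begin{proof}
Let $\omega=W(F)$. Let $P_0$ include the symbols independently with probabilities $\theta_x$. Let $P_1$ do so with probabilities $\theta_x(1-(1-\theta_x)w_x)$, which lie in $[0,1]$ because $w_x\le1$. Set
\[
P(G)=\frac{W(G)P_0(G)+P_1(G)}{\omega+1}.
\]
This is a probability law, since $\E_0W(G)=\omega$. Moreover,
\[
\E_0[W(G)\mathbf 1_{x\in G}]=\theta_x(\omega+(1-\theta_x)w_x),
\]
so $P(x\in G)=\theta_x$. Summing over unordered pairs, put
\[
\Phi(G)=\sum_{\{x,x'\}\subseteq G}w_xw_{x'}(v_x-v_{x'})^2 .
\]
Then $\Phi(G)=W(G)(Q(G)-\Gamma(G))$, so $Q(G)\ge\Gamma(G)$. By independence, $\E_0\Phi(G)=\omega Q(F)-S(F)^2=\omega Q(F)$. Dropping the nonnegative contribution of $P_1$ gives
\[
\E[Q(G)-\Gamma(G)]\ge\frac{\E_0\Phi(G)}{\omega+1}=\frac{\omega Q(F)}{\omega+1}.
\]
Finally, $\E Q(G)=Q(F)$.
\end{proof}

We next define the \emph{layout} of a balanced fractional set $R$. Represent each of its symbols with $v_x\ne0$ by an interval of length $\theta_xw_x|v_x|$. Place those with $v_x>0$ end to end on one line and those with $v_x<0$ on another, each in order of nonincreasing $|v_x|$. Both lines fill the same interval $[0,T]$, and each class present occupies a subinterval of one line. List the right endpoints of these class intervals, from both lines, as
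\[
0=e_0<e_1\le\dots\le e_{n-1}=e_n=T .
\]

Cutting both lines at some of $e_1,\dots,e_{n-2}$ produces fractional sets $F_1,\dots,F_J$, called \emph{pieces}. Repeated cuts count once, and $J=0$ if $T=0$. The fraction of $x$ in a piece is the length of their overlap divided by $w_x|v_x|$. The pieces have three properties.

\begin{enumerate}
\item[(P1)] Every piece is balanced.
\item[(P2)] A piece $[e_i,e_{i'}]$ with $i'-i\le N-1$ meets at most $N$ classes, since at most $N-2$ endpoints lie in its interior.
\item[(P3)] Each cut splits at most one symbol, since on one of the lines it is the endpoint of a class.
\end{enumerate}

\begin{lem}\label{glue}
Given a rounding of each piece, there are pairwise disjoint random sets $G_1,\dots,G_J$ having these laws.
\end{lem}
\begin{proof}
We give each symbol a random label in $\{0,\dots,J\}$. Its prescribed law puts on $j\ge1$ the fraction of the symbol in $F_j$, and puts the remaining probability on $0$.

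Extend the rounding of $F_j$ to a joint law for the labels of all symbols meeting $F_j$. Selected symbols get label $j$. Each of the others draws from its prescribed law conditioned on not being $j$. This joint law has the prescribed marginals.

By (P3), at most one symbol of $F_j$ meets an earlier piece. For $j=1,2,\dots$, draw from the $j$th joint law conditionally on the label already given to that symbol, if there is one. That label has the correct marginal, so by induction each joint law is realized. Let $G_j$ consist of the symbols labeled $j$.
\end{proof}

Lemma~\ref{round} gives the desired factor $1/L$ on a piece of weight $\lambda$. The pieces in Algorithm~\ref{alg} have at least this weight on average, apart from a shortfall at the two ends of the layout. We pay for that shortfall with one specially chosen bin.

\begin{lem}\label{first}
After possibly replacing $f$ by $-f$, there are a partition $\X=B\cup\{\alpha\}\cup C$, a center $c$, a fraction $\theta\in[0,1]$ and numbers $a,b\ge0$ with the following properties, where $B^+=B\cup\{\alpha\}$.
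\begin{enumerate}
\item $B^+$ is a bin, and $B$ contains $N-1$ whole classes.
\item The fractional set $R$, consisting of $C$ and the fraction $\theta$ of $\alpha$, is balanced. Also, $-b\le v_x\le a=v_\alpha$ for $x\in C$.
\item For $G=B^+$, and also for $G=B$ if $\theta>0$,
\begin{equation}\label{gain}
\Gamma(G)\le\frac{Q(G)-ab\,W(B)}{L}.
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
Start from the union of the $N$ lowest classes. For $j=0,\dots,N-1$, remove the symbols of the $(N-j)$th lowest class one at a time, and then add those of the $(j+1)$th highest class one at a time. Since $m>N$, every set visited is a bin containing at least $N-1$ whole classes. The mean is below $\mu$ at the start and above $\mu$ at the end.

Consider the first step after which the mean is at least $\mu$. Let $\alpha$ be the symbol moved, and let $B$ be the smaller of the two sets in this step. If the step is a removal, replace $f$ by $-f$. In either case,
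\[
\mu(B)\le\mu\le\mu(B^+),
\]
with one inequality strict, so $f(\alpha)>\mu$. The set $C=\X\setminus B^+$ is nonempty, and $f\le f(\alpha)$ on $C$. Every symbol of $B$ has value at least $f(\alpha)$ or at most $\min_Cf$.

Put $c=\max\{\mu(B),\mu(C)\}$. Since $\mu(C)\le\mu$, we have $c\le\mu$. Hence $a=f(\alpha)-c>0$ and $b=c-\min_Cf\ge0$. The sums $S(B)$ and $S(C)$ are nonpositive, and at least one is zero. Both $B^+$ and $C\cup\{\alpha\}$ have mean at least $\mu\ge c$, so each sum becomes nonnegative when $w_\alpha a$ is added. Therefore
\[
\theta=-S(C)/(w_\alpha a)\in[0,1]
\]
makes $R$ balanced. Also, $\theta>0$ implies $S(B)=0$.

On $B^+$ we have $(v_x-a)(v_x+b)\ge0$. Thus, for $G\subseteq B^+$,
\[
Q(G)\ge ab\,W(G)+(a-b)S(G).
\]
This proves \eqref{gain} for $G=B$ when $S(B)=0$. For $G=B^+$, let $S=S(B^+)\in[0,w_\alpha a]$. Then
\[
\Gamma(B^+)\le S\,\frac{w_\alpha a}{\lambda+w_\alpha}\le\frac{aS}{L},
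\]
and so
\[
Q(B^+)-L\Gamma(B^+)\ge ab\,W(B^+)-bS\ge ab\,W(B).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{var} in Theorem~\ref{main}]
Apply Lemma~\ref{first} and lay out $R$, with $\alpha$ first on its line if $\theta>0$. Cut at every $e_{j(N-1)}$ with $1\le j(N-1)\le n-2$. Round the pieces by Lemmas~\ref{round} and~\ref{glue}.

Every symbol of $C$ with $v_x\ne0$ then lies in exactly one $G_j$, and $\alpha$ does so with probability $\theta$. Let $G_0=B$ if it does, and $G_0=B^+$ otherwise. The symbols of $C$ with $v_x=0$ form one more bin, of cost zero. By (P2), we have a random partition of $\X$ into bins.

Write $W_j=W(F_j)$, $Q_j=Q(F_j)$ and $\pi_j=Q_j/W_j$. Let $a(t)$ and $b(t)$ be the values of $|v|$ at position $t$ on the two lines. Integrating over the $j$th piece,
\[
W_j=\int\Big(\frac1{a(t)}+\frac1{b(t)}\Big)dt,\quad Q_j=\int(a(t)+b(t))\,dt .
\]
So $\pi_j$ is a weighted average, over that piece, of the nonincreasing function $a(t)b(t)$. Consequently,
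\begin{equation}\label{mono}
ab\ge\pi_1\ge\dots\ge\pi_J\ge0 .
\end{equation}

For $0\le j<J$, at least $j(N-1)$ class intervals lie within the first $j$ pieces. The corresponding classes, and $N-1$ further classes inside $B$, are entirely covered by $B^+$ and these pieces. Hence
\[
W(B)+1+\sum_{i\le j}W_i\ge(j+1)\lambda,\qquad 0\le j<J .
\]
Applying this with $j-1$ in place of $j$, and using $W_j\ge0$, gives
\begin{equation}\label{prefix}
\sum_{i\le j}(\lambda-W_i)\le W(B)+1,\qquad 1\le j\le J.
\end{equation}
It follows that
\begin{align*}
\sum_{j=1}^J\Big(\E\,\Gamma(G_j)-\frac{Q_j}{L}\Big)
&\stackrel{(i)}{\le}\frac1L\sum_{j=1}^J\pi_j\frac{W_j}{W_j+1}(\lambda-W_j)\\
&\stackrel{(ii)}{\le}\frac{\lambda}{L^2}\sum_{j=1}^J\pi_j(\lambda-W_j)\\
&\stackrel{(iii)}{\le}\frac{\lambda}{L^2}\,ab\,(W(B)+1)\\
&\stackrel{(iv)}{\le}\frac{ab\,W(B)}{L}.
\end{align*}
Step $(i)$ is Lemma~\ref{round}. Step $(ii)$ holds because $\frac{W_j}{W_j+1}-\frac{\lambda}{\lambda+1}$ and $\lambda-W_j$ have opposite signs. Step $(iii)$ is summation by parts with \eqref{mono} and \eqref{prefix}. Step $(iv)$ uses $W(B)\ge\lambda$.

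Add the expectation of \eqref{gain} for $G_0$. Since $\E Q(G_0)+\sum_jQ_j=Q(\X)$, the expected total cost is at most $Q(\X)/L$. Some partition therefore has at most this cost, and Lemma~\ref{bins} gives \eqref{var}.

To find such a partition, note that each bin has at most two undecided symbols. A dynamic program can minimize the total cost from left to right. Its state records whether the symbol crossing the current cut has already been placed, with $\alpha$ regarded as crossing from $G_0$ into $F_1$. All the steps take polynomially many operations.
\end{proof}

\section{Proofs for the Range Bound}\label{secrange}
In this section $c=\mu$, so $\X$ is balanced and $\Delta=p\sum_G\Gamma(G)$. A class with value $\mu$, if there is one, forms its own bin of cost zero. We now need every piece to be heavy.

\begin{lem}\label{core}
Let $F$ be balanced, and suppose it consists of an ordinary set $H$ of weight $\beta>0$ and fractions of at most two other symbols. Then $F$ has a rounding $G$ with
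\[
\E\,\Gamma(G)\le W(F)\,\frac{d^2}{4(\beta+1)^2}.
\]
\end{lem}
\begin{proof}
We first find a rounding whose possible means $\mu(G)$ differ by at most $d/(\beta+1)$. Adding one symbol to a superset of $H$ moves its mean by at most this amount. This settles the case of at most one split symbol.

Otherwise, let the two symbols have weights $w_1,w_2$ and values $\mu(H)+u_1$, $\mu(H)+u_2$. Put $z_i=w_iu_i/(\beta+w_i)$, so that $|z_i|\le d/(\beta+1)$.

If $u_1u_2\ge0$, make the two inclusion events disjoint when their probabilities sum to at most one, and make their complements disjoint otherwise. The only two outcomes differing in both symbols are those containing exactly one of them. Their means differ by $|z_1-z_2|\le\max_i|z_i|$.

If $u_1u_2<0$, make the events nested. The only two outcomes differing in both symbols are those containing neither and both. Their means differ by
\[
\frac{|w_1u_1+w_2u_2|}{\beta+w_1+w_2}\le\max_i|z_i| .
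\]

Under the probability law $P(G)W(G)/W(F)$, the variable $S(G)/W(G)$ has mean zero and second moment $\E\,\Gamma(G)/W(F)$. By Popoviciu's inequality, its variance is at most a quarter of its squared range.
\end{proof}

\begin{proof}[Proof of \eqref{range} for $k\ge2$]
Lay out $\X$. If $n\le N$, the layout is one bin of cost zero. Otherwise $n-1\ge N$, and we can write
\[
n-1=s+(J-2)(N-1)+s'
\]
with $J\ge2$ and $N/2\le s,s'\le N-1$. Indeed, $s+s'$ can take any of the $N-1$ consecutive values $N,\dots,2N-2$. Cut at the endpoints with indices $s+i(N-1)$, $0\le i\le J-2$. Property (P2) applies to every piece.

Among the class intervals with index greater than $i$, at most one starts before $e_i$. So the first piece contains at least $s$ whole classes and each middle piece at least $N-2$. The last piece, in which $s'+1$ classes end, contains at least $s'$. As $N\ge4$, all these numbers are at least $N/2$.

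By (P3), Lemma~\ref{core} applies to each piece with $\beta\ge NM/2$. Combine the roundings by Lemma~\ref{glue}. Since $p\sum_jW(F_j)\le1$, the expected value of $\Delta$ is at most $d^2/(NM+2)^2$. The dynamic program of Section~\ref{secvar} finds a partition that does at least as well.
\end{proof}

For $k=1$, two endpoints in the layout may nearly coincide and enclose a very light piece. The next lemma avoids this by matching the classes differently.

\begin{lem}\label{flow}
Consider two finite lists of items with positive lengths $\ell$ and equal total length. There are nonnegative flows between items of different lists such that the flows at each item sum to its length, and every nonzero flow between items $A$ and $B$ is at least $\min(\ell_A,\ell_B)/18$.
\end{lem}
\begin{proof}
Sort each list by nonincreasing length. We keep a current item in each list, $A$ and $B$, and write $h=\min(\ell_A,\ell_B)$. The invariant is that earlier items are exhausted, later items are untouched, and the unused lengths $\rho_A,\rho_B$ are at least $h/6$. It holds at the start. By symmetry, assume $\xi=\rho_B-\rho_A\ge0$.

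If $\xi=0$, send $\rho_A$ between $A$ and $B$, and advance in both lists or stop. If $\xi>0$, then $A$ has a successor $A'$. If moreover $\xi\ge\min(\ell_{A'},\ell_B)/6$, send $\rho_A$ between $A$ and $B$ and continue with $A'$ and $B$.

In the remaining case $\xi<\ell_{A'}$, so $B$ also has a successor $B'$. Let $U$ be the longer of $A',B'$, let $V$ be the other, and put $\sigma=\min(h,\ell_U)$. Then $\ell_V\le\sigma$ and $\xi<\sigma/6$. For a number $\delta\in[\sigma/18,\sigma/9]$ chosen below, send $\rho_A-\delta\ge h/18$ between $A$ and $B$. This leaves $\delta$ at $A$ and $\delta+\xi$ at $B$, both in $[\sigma/18,5\sigma/18]$.

Whichever of $A,B$ is in the list opposite to $U$ sends its leftover to $U$. The shorter of these two items has length $\sigma$, so this flow is large enough. At least $13/18$ of $U$ remains unused.

The other leftover, $t$, goes to $V$ and its successors, filling them in order. Since $U$ is not exhausted, there is more than enough room. We choose $\delta$ so that the last item reached is either filled or receives between $1/18$ and $5/6$ of its length. If $\ell_V\ge\sigma/3$, every $\delta$ works. Otherwise, the forbidden values of $t$ form disjoint open intervals of length at most $\ell_V/6<\sigma/18$. These cannot cover the closed interval of length $\sigma/18$ over which $t$ ranges.

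All the new flows are large enough. The invariant holds for $U$ and the first unexhausted item of the other list. Each step exhausts an item, so the procedure ends.
\end{proof}

\begin{proof}[Proof of \eqref{range} for $k=1$]
Apply Lemma~\ref{flow} to the classes above and below $\mu$, giving a class $A$ the length $|S(A)|$. Consider a flow $t>0$ between classes with values $\mu+a$ and $\mu-b$. It calls for a bin taking weights $t/a$ and $t/b$ from them. This ideal bin is balanced. It takes at least $1/18$ of one of the two classes, so its weight $\omega$ is at least $M/18$.

Arrange the symbols of each class along a segment according to their weights. Divide the segment into the required weights, and give each symbol to the part containing its midpoint. Each required weight changes by at most $1$.

The mean of a bin is nondecreasing in the weight of its upper class and nonincreasing in that of its lower class. At the extreme weights $t/a+1$ and $\max(t/b-1,0)$, we have $S\le a+b\le d$ and $W\ge\omega$. Together with the symmetric bound, this gives
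\[
|\mu(G)-\mu|\le d/\omega\le18d/M
\]
for every nonempty bin $G$. Also $|\mu(G)-\mu|\le d$. Therefore $(M+1)|\mu(G)-\mu|\le19d$. Since $L=M+1$, we get $\Delta\le361d^2/L^2$. The construction takes polynomially many operations.
\end{proof}

\section{Proofs for the Converse}\label{secconv}
\begin{proof}[Proof of Theorem~\ref{conv}]
Take one class with value $1$, made of $s\ge M$ symbols of weight $1$. Take $h\ge1$ further classes with distinct values in $[0,\eta]$, where $0<\eta<1$. Each of these has weight $M$, divided equally among $\lceil M\rceil$ symbols. Multiplying the weights by $p=1/(s+hM)$ gives a source with parameter $M$. Let $Z$ be the indicator of $Y=1$, and let $\gamma=\E Z=s/(s+hM)$.

Fix any scheme and a value $t$ of $\tau$ that is possible when $Z=1$. Some symbol of weight $1$ is mapped to $t$ under some key $i$, so
\[
P(\tau=t,Z=1)\ge p/N .
\]
Under key $i$, no other class is mapped to $t$. Under each of the other $N-1$ keys, at most one class is. Hence
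\[
P(\tau=t,Z=0)\le(N-1)Mp/N .
\]
Thus $\E[Z|\tau]$ is always either $0$ or at least $1/L$. Its second moment is then at least $\gamma/L$, and its variance at least $\gamma(1/L-\gamma)$. Since $|Y-Z|\le\eta$, for $\gamma<1/L$ we obtain
\begin{align*}
\sqrt\Delta&\ge\sqrt{\gamma(1/L-\gamma)}-\eta,\\
\sqrt{D_{max}}&\le\sqrt{\gamma(1-\gamma)}+\eta,\qquad d\le1 .
\end{align*}

For the first claim, take $s=\lceil M\rceil$, then $h$ large so that $\gamma$ is small, and then $\eta$ small. For the second, choose $s$ and $h$ so that $\gamma$ is close to $1/(2L)$, and then $\eta$ small. If $M$ is an integer, $s=M$ makes $X$ and $Y$ uniform, and $h=2L-1$ gives $\gamma=1/(2L)$ exactly.
\end{proof}

\section{Conclusions}
For a finite source, a real-valued inference and $k\ge1$ key bits, the worst-case fraction of the variance that must be revealed is exactly $1/(1+(2^k-1)M)$. In this sense, data that the receiver does not need can take the place of all but one bit of the shared key. In terms of the range, the worst case has order $d^2/L^2$. We have not determined the constant there: it lies between $1/4$ and $1$ for $k\ge2$, and between $1/4$ and $361$ for $k=1$.

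\end{document}
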